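# Superlinear Convergence of the Affine Scaling Algorithm with Predetermined Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the long-step affine scaling algorithm can converge when all its step-sizes are fixed before the linear program is known. For every function $\varphi(k)=o(k)$ we construct one sequence of step-sizes with the following property. On every problem satisfying the standard assumptions, degenerate or not, and from every interior point, the iterates converge to an optimal solution and the dual estimates converge to the analytic center of the dual optimal face. The errors are eventually at most $\exp(-\exp\varphi(k))$. We also prove that $o(k)$ cannot be replaced by any positive multiple of $k$ if the dual estimates are to converge on all problems. Indeed, a sequence that attains R-order greater than one on a single problem makes the dual estimates diverge on some problem with one equality constraint.

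## 1 Introduction

The affine scaling algorithm for linear programming (LP) is due to Dikin [5] and was rediscovered in [2, 22]. Its long-step version moves a fraction $\lambda_k\in(0,1)$ of the way to the boundary of the feasible region. Dikin [6] for $\lambda_k=1/2$, and Tsuchiya and Muramatsu [20] for any constant fraction up to $2/3$, proved convergence of the iterates and the dual estimates without nondegeneracy assumptions; see also [14]. The convergence is linear. Above $2/3$ the dual estimates may diverge [9] and the dynamics may be chaotic [3]. For fractions near one, the iterates may converge to a nonoptimal point [12, 16].

Tsuchiya and Monteiro [19] discovered that step-size control alone can give superlinear convergence. They showed that a step of size $1/2$ acts as a Newton corrector for the direction of approach to the optimal face. Their algorithm tests whether this direction is well centered, and takes a very long step only when the test is passed. It has two-step Q-order $1.3$. Saigal [15] developed the idea into a three-step quadratically convergent method. Both methods compute their step-sizes from the current iterate.

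We ask what is lost if this feedback is removed. Call a sequence $\{\lambda_k\}\subset(0,1)$ a *schedule* if it is fixed independently of the problem and the starting point. A superlinear schedule must take steps arbitrarily close to the boundary, and it must take them whether or not the iterate is centered. We prove the following.

* For every $\varphi(k)=o(k)$, some schedule gives primal and dual convergence on all problems satisfying the assumptions of Section 2, with errors eventually at most $\exp(-\exp\varphi(k))$. In particular, R-superlinear convergence needs no feedback. If the number of variables is known to be at most $n_0$, a schedule can attain R-order at least $2^{1/(256n_0)}$.
* A schedule whose dual estimates converge on all problems, from all starting points, cannot attain R-order greater than one on any problem. Nor can it make the objective values converge $q$-step Q-superlinearly, for any $q$.

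Predetermined step-sizes have been studied intensively for gradient descent. Occasional long steps improve the worst-case rate [1, 8], even when the stopping time is unknown [24], and lower bounds have appeared recently [10, 17, 23]. We know of no corresponding superlinear result or lower bound for affine scaling.

Our local estimates are versions of those in [19], and our treatment of half steps follows the potential function arguments of [6, 11, 20]. There are two new ingredients. First, a slowly decreasing sequence of long steps undoes the loss of centrality caused by an earlier, longer step. This resembles Graham's rule of balancing machine loads by assigning the longest jobs first [7]. Second, we construct backward in time an orbit that defeats any given schedule of R-order greater than one.

Section 2 describes the algorithm, and Section 3 analyzes it near its limit point. Section 4 constructs the schedules. Section 5 proves the negative results, with one proposition deferred to Section 6. Section 7 contains concluding remarks.

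We write $e$ for the vector of ones, $\chi[z]$ for the largest component of $z$, and $\|\cdot\|$ for the Euclidean norm. Index sets used as subscripts select components or columns, and $X=\mathrm{diag}(x)$. The iteration count is omitted when it is clear, and then a superscript $+$ refers to the next iterate. Arithmetic is exact.

## 2 Affine Scaling Algorithm

By a *problem* we mean

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$, under the following assumptions.

**Assumption 1:** $A$ has rank $m$.

**Assumption 2:** $c^Tx$ takes more than one value on the feasible region.

**Assumption 3:** There is a feasible $x>0$. Any such $x$ may serve as the starting point.

**Assumption 4:** The optimal value $c^*$ is attained.

For $x>0$, define the *dual estimate* $s(x)$ and the scaled direction $d(x)$ by

$$s(x)=c-A^T(AX^2A^T)^{-1}AX^2c,\qquad d(x)=Xs(x).$$

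Then $AXd=0$ and $c^TXd=\|d\|^2>0$. Assumption 4 implies $\chi[d]>0$. The algorithm is

$$x^{k+1}=x^k-\lambda_k\frac{X^kd^k}{\chi[d^k]},\qquad d^k=d(x^k). \tag{2}$$

We measure the length of a step by

$$T_k=-\log(1-\lambda_k).$$

The point obtained with $\lambda_k=1$ is feasible, so

$$c^Tx^{k+1}-c^*\ \ge\ \exp(-T_k)\,(c^Tx^k-c^*). \tag{3}$$

We use two known bounds. The first is in Vanderbei and Lagarias [21], and the second is due to Tseng and Luo [18]. Both are also proved in [14].

**Proposition 2.1** *There is a constant $M$, depending only on $A$ and $c$, such that for all $x>0$,*

$$\|s(x)\|\le M,\qquad \|Xd(x)\|\le M\,c^TXd(x).$$

## 3 Analysis near the Limiting Face

In this section $\{x^k\}$ is any sequence (2) with $1/2\le\lambda_k<1$. Constants, and the meaning of "large $k$", may depend on this sequence.

### 3.1 Preliminary Results

The objective values decrease and are bounded below. By Proposition 2.1, $x^k$ converges to a point $x^\infty$, and

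$$\|x^k-x^\infty\|\le M\mu_k,\qquad \mu_k\equiv c^Tx^k-c^Tx^\infty>0. \tag{4}$$

Let $N=\{i: x_i^\infty=0\}$, let $B$ be its complement, and let $p=|N|$. Put

$$v=x_N/\mu,\qquad u=d/\mu .$$

Then $0<v_i\le M$ and $u_i=v_is_i$ for $i\in N$. The next lemma corresponds to Lemmas 3.1 and 3.2 of [19].

**Lemma 3.1** *We have $s_B=O(\mu^2)$, $u_B=O(\mu)$ and $e^Tu_N=1+O(\mu^2)$.*

**Proof.** Each step lowers the objective value by at least $\|d^k\|/2$, so $d^k\to0$. Hence an accumulation point $\bar s$ of $\{s^k\}$ has $\bar s_B=0$. Since $s-\bar s\in \mathrm{Range}(A^T)$, we get $s_B\in\mathrm{Range}(A_B^T)$.

It follows that $X_B^2s_B$ minimizes $\|X_B^{-1}z\|$ subject to $A_Bz=-A_NX_N^2s_N$. This system has a solution of norm $O(\mu^2)$. As $x_B^\infty>0$, we obtain $s_B=O(\mu^2)$ and $u_B=O(\mu)$. Finally, $\mu=s^T(x-x^\infty)=e^Td_N+O(\mu^3)$. ∎

Thus $N\neq\emptyset$, $u$ is bounded, and $\chi[u]=\chi[u_N]\ge 1/(2n)$ for large $k$. Define

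$$w=\frac{u_N}{\|u\|^2}-e,\qquad \omega=\chi[w],\qquad \alpha=\frac{\lambda}{1-\lambda+\omega}.$$

For large $k$, substitution in (2) gives

$$\frac{\mu^+}{\mu}=\frac{1-\lambda+\omega}{1+\omega}=\frac1{1+\alpha},\qquad v_i^+=v_i(1-\alpha w_i). \tag{5}$$

Since $w$ is bounded, $\alpha$ is bounded below by a positive constant, and $\sum\mu_k^2<\infty$. By Lemma 3.1, both $\|w\|^2$ and $-e^Tw$ equal $p-\|u\|^{-2}+O(\mu^2)$. Therefore

$$e^Tw=-\|w\|^2+O(\mu^2). \tag{6}$$

### 3.2 Recovery from Long Steps

We measure the lack of centrality by

$$H_k=\max_{i\in N}\log(M/v_i^k)\ \ge 0.$$

A step of length $T$ can raise $H$ to about $T$. Part (b) of the next lemma shows that other long steps can lower it again.

**Lemma 3.2** *There is a constant $C>0$ with the following properties for all large $k$ and all $l\ge1$. Put $T=\max_{k\le j<k+l}T_j$.*

*(a) $H_{k+l}\le\max(H_k,T)+Cl$.*

*(b) If $\sum_{k\le j<k+l}T_j>nH_k+Cl$, then $H_{k+l}\le T+Cl$.*

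**Proof.** For $i\in N$ let $a_i=\log(M/x_i)$. Put $\bar a=\max_i a_i$ and $\nu=\log(1/\mu)$. Then $a_i\ge\nu$, $H=\bar a-\nu$, and $\nu$ increases with $k$.

At step $j$, the change in $a_i$ is $-\log(1-\lambda_ju_i/\chi[u])$. Recall that $|u_i|\le Mv_i$ and $\chi[u]\ge1/(2n)$. Hence there is a constant $C_0>0$ such that this change

* lies in $[-C_0,T_j]$ for every $i\in N$;
* equals $T_j$ for some $i\in N$;
* is at most $C_0$ when $a_i\ge\nu+C_0$.

So $\bar a^+\le\max(\bar a,\nu+T_j)+C_0$, and by induction

$$\bar a_{k+l}\le\max(\bar a_k,\ \nu_{k+l}+T)+C_0l.$$

This proves (a). It also gives the conclusion of (b) if the second term attains the maximum. Otherwise $\bar a_{k+l}\le\bar a_k+C_0l$, and then

$$\sum_jT_j-nC_0l\ \le\ \sum_{i\in N}(a_i^{k+l}-a_i^k)\ \le\ nH_k+nC_0l.$$

With $C=2nC_0$, this contradicts the hypothesis of (b). ∎

**Lemma 3.3** *If $k$ is large and $\lambda_j=1/2$ for $k\le j<k+l$, then*

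$$\min_{k\le j<k+l}\|w^j\|^2=O\big((H_k+1)/l\big).$$

**Proof.** The potential $f=\sum_{i\in N}\log(M/v_i)$ lies in $[0,nH]$. For a half step, $\alpha=1/(1+2\omega)$ and $f^+-f=-\sum_i\log(1-\alpha w_i)$. We use the inequality

$$-\log(1-t)\le t+\frac{t^2}{2(1-\max(t,0))}\qquad(t<1).$$

If $\omega\ge0$, then $\alpha\le1$ and $\alpha/(1-\alpha\omega)=1/(1+\omega)\le1$. Hence $f^+-f\le\alpha(e^Tw+\|w\|^2/2)$.

If $\omega<0$, then $\alpha>1$ and all $w_i<0$. Hence $f^+-f\le-\sum_i\log(1-w_i)\le e^Tw+\|w\|^2/2$.

In both cases (6) gives $f^+-f\le-\tfrac12\min(\alpha,1)\|w\|^2+O(\mu^2)$. Summing over $j$ proves the lemma. ∎

### 3.3 Local Estimates

**Lemma 3.4** *Suppose that $w^k\to0$ along a subsequence. Then $x^\infty$ lies in the relative interior of the optimal face. Let $s^*$ be the analytic center of the dual optimal face, and put*

$$\xi_i=p\,s_i^*v_i-1\qquad(i\in N).$$

*Then $\xi^k\to0$ along the same subsequence. Moreover, whenever $k$ is large and $\|\xi^k\|$ is small,*

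$$s-s^*=O(\|\xi\|^2+\mu^2),\qquad w=\xi+O(\|\xi\|^2+\mu^2). \tag{7}$$

**Proof.** Let $\mathcal L=\{z: A_Nz\in\mathrm{Range}(A_B)\}$. Every $v^k$ belongs to $\mathcal L$.

Along the subsequence, $u_N\to e/p$ by Lemma 3.1. Any accumulation point $(\bar v,\bar s)$ along it therefore has $\bar v_i\bar s_i=1/p$ for $i\in N$. So $\bar s_N>0$ and $\bar s_B=0$, and $(x^\infty,\bar s)$ is a strictly complementary optimal pair. Differences of points of the dual optimal face have their $N$-parts in $\mathcal L^\perp$, while $(1/\bar s_i)_{i\in N}=p\bar v\in\mathcal L$. Hence $\bar s$ maximizes $\sum_{i\in N}\log s_i$ on that face. Thus $\bar s=s^*$, and $\xi^k\to0$ along the subsequence.

To prove (7), rescale the variables so that $s_N^*=e$. This does not change $u$, $w$ or $\xi$. Now $e,\xi\in\mathcal L$, and $e^T\xi=0$ because $\mu=e^Tx_N$. Let $\pi=s_N-e$, and let $P$ be the orthogonal projection onto $\mathcal L$.

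Each $z\in\mathcal L$ extends to a null vector $(z,z_B)$ of $A$ with $\|z_B\|=O(\|z\|)$. Then $z^T\pi=-z_B^Ts_B$, so $P\pi=O(\mu^2)$. Since $AX^2s=0$, the vector with components $(1+\xi_i)^2(1+\pi_i)$ lies in $\mathcal L$. Hence $(I-P)\pi=O(\|\xi\|^2+\|\xi\|\|\pi\|)$. For small $\xi$, these two bounds give the first relation of (7).

Consequently $pu_N=e+\xi+O(\|\xi\|^2+\mu^2)$ and $p\|u\|^2=1+O(\|\xi\|^2+\mu^2)$. The second relation follows. ∎

**Lemma 3.5** *Under the hypothesis of Lemma 3.4, there are constants $\varepsilon>0$ and $C'\ge1$ such that the following hold for large $k$.*

*(a) If $\|\xi^k\|\le\varepsilon$ and $\lambda_k=1/2$, then*

$$\|\xi^{k+1}\|\le C'(\|\xi^k\|^2+\mu_k^2),\qquad 0.5\mu_k\le\mu_{k+1}\le0.6\mu_k.$$

*(b) If $\|\xi^k\|\le\mu_k$, $T_k\le\frac14\log(1/\mu_k)$ and $\lambda_{k+1}=1/2$, then*

$$\|\xi^{k+1}\|^2\le\mu_{k+1},\qquad\|\xi^{k+2}\|\le\mu_{k+2},\qquad\mu_{k+2}\le\exp(-T_k)\mu_k.$$

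**Proof.** Since $x^\infty$ is optimal, (3) and (5) give $\omega\ge0$ and $1+\alpha\le\exp(T_k)$. By (5) and (7),

$$\xi^+=(1-\alpha)\xi+\alpha\,O(\|\xi\|^2+\mu^2),\qquad\omega=O(\|\xi\|+\mu^2).$$

For a half step $\alpha=1/(1+2\omega)$, which proves (a).

In (b), we obtain $\|\xi^{k+1}\|=O(\mu_k^{3/4})$ and

$$\mu_k^{5/4}\le\mu_{k+1}\le(\exp(-T_k)+\omega)\mu_k\le1.5\exp(-T_k)\mu_k.$$

By (a), $\|\xi^{k+2}\|=O(\mu_k^{3/2})$ and $0.5\mu_k^{5/4}\le\mu_{k+2}\le0.9\exp(-T_k)\mu_k$. The three assertions follow. ∎

## 4 A Superlinearly Convergent Schedule

Let $\ell_j=2^j$, and let $\{r_j\}$ be a nondecreasing sequence of integers with $1\le r_j\le\ell_j$.

**Schedule S.** For $j=1,2,\dots$, perform phase $j$ as follows.

**(Step 1)** For each of the values $T=1,2,4,\dots,2^{\ell_j},\dots,4,2,1$ in turn, perform a *block*. A block consists of $r_j$ repetitions of the pair of step-sizes

$$1-\exp(-T),\qquad 1/2.$$

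**(Step 2)** Take $2r_j\ell_j$ steps of size $1/2$.

All step-sizes are at least $1/2$. Phase $j$ has at most $8r_j\ell_j$ steps, so it ends at an iteration count $k_j\le16r_j\ell_j$.

**Theorem 4.1** *Apply Schedule S to a problem with $n$ variables, from any starting point, and suppose that $r_j\ge8n$ for large $j$. Then $x^k$ converges to a relative interior point $x^\infty$ of the optimal face, and $s^k$ converges to the analytic center $s^*$ of the dual optimal face. The error*

$$\mathcal E_k=(c^Tx^k-c^*)+\|x^k-x^\infty\|+\|s^k-s^*\|$$

*satisfies $\mathcal E_k\le\exp(-2^{\ell_j})$ for all large $j$ and all $k\ge k_j$.*

**Proof.** Take $j$ large, and write $r=r_j$ and $\ell=\ell_j$.

**(I) The decreasing blocks give $H=O(r)$.**

We have $k_j\le16\ell^2$. By Lemma 3.2(a), $H\le2^\ell+O(\ell^2)\le2\cdot2^\ell$ at the start of the block with $T=2^\ell$.

Suppose that a block with value $T\ge4(n+1)C$ starts with $H\le2T+2Cr$. It has $2r$ steps, whose lengths sum to at least $rT$. Since $r\ge8n$,

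$$rT>n(2T+2Cr)+2Cr.$$

By Lemma 3.2(b), the block ends with $H\le T+2Cr$. This is the starting condition for the next block, whose value is $T/2$.

The induction leaves only a bounded number of blocks, all with bounded $T$. By Lemma 3.2(a), Step 2 therefore begins with $H=O(r)$.

**(II) Step 2 ends with $\|\xi\|\le\mu$.**

By Lemma 3.3, one of the first $r\ell$ iterates of Step 2 has $\|w\|^2=O(1/\ell)$. Choosing one such iterate from each phase gives the subsequence required in Lemma 3.4. For large $j$, the chosen iterate has $\|\xi\|\le\min(\varepsilon,1/(4C'))$. By Lemma 3.5(a), half steps preserve this inequality. They also preserve $\|\xi\|\le\mu$ once it holds.

Suppose that $\|\xi\|>\mu$ from the chosen iterate to the end of the phase. Then $2C'\|\xi^+\|\le(2C'\|\xi\|)^2$ for at least $r\ell$ steps, and hence

$$\mu_{k_j}<\|\xi^{k_j}\|\le2^{-2^{r\ell}}.$$

On the other hand, (3) gives $\log(\mu_0/\mu_{k_j})\le16r\ell\,2^\ell$. Since $r\ge8$, these bounds are incompatible for large $j$.

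**(III) All later long steps are effective.**

By (II), each sufficiently late phase starts with $\|\xi\|\le\mu$ and with $\mu$ small. So Lemma 3.5(b) applies to every pair of its first block, where $T=1$.

If the lemma applies throughout a block with value $T$, that block ends with $\|\xi\|\le\mu$ and $\log(1/\mu)\ge rT\ge8T$. The next block has value at most $2T$, so the lemma applies to it as well.

Therefore $\|\xi^k\|^2\le\mu_k$ for all large $k$, and $\mu_{k_j}\le\exp(-8\cdot2^{\ell_j})$ for large $j$. By (4) and (7), $\mathcal E_k=O(\mu_k)$. This completes the proof. ∎

**Theorem 4.2** *(a) For every function $\varphi(k)=o(k)$ there is a schedule such that, on every problem and from every starting point, the convergence in Theorem 4.1 holds and*

$$\mathcal E_k\le\exp(-\exp\varphi(k))\quad\text{for all large }k.$$

*(b) For every $n_0$ there is a schedule for which the same holds on all problems with $n\le n_0$, with the bound $\mathcal E_k\le\exp(-2^{k/(256n_0)})$.*

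**Proof.** (a) We may assume that $\varphi$ is positive and nondecreasing. For each fixed $r$, we have $\varphi(16r\ell_j)\le\ell_j/4$ when $j$ is large. Hence we can let $r_j\to\infty$ so slowly that $\varphi(k_j)\le\ell_j/4$ for large $j$. If $k_j\le k\le k_{j+1}$, then $\exp\varphi(k)\le\exp(\ell_j/2)\le2^{\ell_j}$, and Theorem 4.1 applies.

(b) Take $r_j=\min(8n_0,\ell_j)$. Then $k_{j+1}\le256n_0\ell_j$. ∎

## 5 Limits on the Rate of a Schedule

From now on $\{\lambda_k\}\subset(0,1)$ is an arbitrary schedule.

### 5.1 A Family of Homogeneous Problems

Consider

$$\text{minimize } x_{D+1}\quad\text{subject to } x_1+\dots+x_D-x_{D+1}=0,\ x\ge0. \tag{8}$$

Put $z=(x_1,\dots,x_D)$ and $\kappa=\|z\|^2/(e^Tz)^2$. The dual estimate is

$$s_i=\frac1{1+\kappa}\quad(i\le D),\qquad s_{D+1}=\frac{\kappa}{1+\kappa}.$$

Since $\kappa\,e^Tz\le\chi[z]$, iteration (2) becomes

$$z_i^{k+1}=z_i^k\left(1-\lambda_k\frac{z_i^k}{\chi[z^k]}\right). \tag{9}$$

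We call a sequence of positive vectors satisfying (9) an *orbit*. The map in (9) is continuous and homogeneous of degree one.

For a nonempty index set $J$, define its *width* and its *depth* by

$$W_J(z)=\log\frac{\max_Jz_i}{\min_Jz_i},\qquad \eta_J(z)=\log\frac{\chi[z]}{\min_Jz_i}.$$

Let $W(z)$ be the width of the set of all indices. Distances between coordinates are always measured on this logarithmic scale.

**Lemma 5.1** *Suppose that $\limsup\lambda_k=1$. Suppose also that the dual estimates converge from every starting point, on every problem (8) with at most $4D+1$ variables. Then $W(z^k)\to0$ for every orbit of dimension at most $D$.*

**Proof.** Repeating the $i$th coordinate of an orbit $m_i$ times gives another orbit. Hence $\sum m_i(z_i^k)^2/(\sum m_iz_i^k)^2$ converges for all choices $m_i\in\{1,2,3,4\}$. If $a$ and $a'$ are accumulation points of $z^k/e^Tz^k$, then

$$\Big(\sum m_ia_i^2\Big)\Big(\sum m_ia_i'\Big)^2=\Big(\sum m_ia_i'^2\Big)\Big(\sum m_ia_i\Big)^2$$

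for all these choices. Both sides are cubic in $(m_i)$, so this is a polynomial identity. By unique factorization, $a$ and $a'$ are proportional, and hence equal. Thus $z^k/e^Tz^k$ has a limit $a$.

Suppose that $a_i<a_j=\chi[a]$. By (9), the ratio $z_i^k/z_j^k$ is eventually nondecreasing. Its growth factor tends to infinity along a subsequence on which $\lambda_k\to1$. So the ratio is unbounded, a contradiction. Hence all components of $a$ are equal. ∎

### 5.2 Backward Steps

Given a positive vector $z$ at time $k+1$, we construct preimages $z^-$ at time $k$. Write $\lambda=\lambda_k$ and $T=T_k$. The inverse branches of $t\mapsto t(1-\lambda t)$ are

$$g_-(t)=\frac{2t}{1+\sqrt{1-4\lambda t}},\qquad g_+(t)=\frac{1+\sqrt{1-4\lambda t}}{2\lambda},\qquad 0<t\le\frac1{4\lambda}.$$

Put $\Delta=-\log(4\lambda(1-\lambda))$, so that $\Delta\ge T-2$. The *lift* of a nonempty index set $I$ is defined in two cases.

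* **Regular lift.** If $\lambda>1/2$ and $\eta_I(z)\le\Delta$, let $\zeta=\min_Iz_i/(1-\lambda)$. Put $z_i^-=\zeta g_+(z_i/\zeta)$ for $i\in I$, and $z_i^-=\zeta g_-(z_i/\zeta)$ for $i\notin I$.
* **Singular lift.** Otherwise, let $\zeta=\chi[z]/(1-\lambda)$. Choose the index of one largest coordinate as the *pivot*, taking it in $I$ if possible. Put $z_i^-=\zeta$ for the pivot, and $z_i^-=\zeta g_-(z_i/\zeta)$ for all other indices.

In both cases $\chi[z^-]=\zeta$, and (9) maps $z^-$ to $z$. In particular, every positive vector at every time lies on an orbit starting at time $0$. A lift is regular whenever $\eta_I\le T-2$. After a regular lift, the smallest coordinate of $I$ has become a largest coordinate of the whole vector.

We always have $z^-\ge z$ and $\zeta\le\exp(T)\chi[z]$, so

$$W(z^-)\le W(z)+T. \tag{10}$$

Call the coordinates treated by $g_-$ *passive*. The ratio $g_-(t)/t$ is increasing and lies in $[1,2]$. Hence passive coordinates at most double, keep their order, and do not move closer together. After the lift, none of them exceeds a nonpassive coordinate.

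**Lemma 5.2** *Lift $I$, and let $J$ be contained in $I$ or disjoint from $I$.*

*(a) If $W_J(z)\le\delta\le1$ and $J$ contains no pivot, then $W_J(z^-)\le2\sqrt\delta$.*

*(b) If $\eta_I(z),W_J(z)\le\delta\le1/4$, then $\eta_I(z^-),W_J(z^-)\le5\sqrt\delta$.*

*(c) If $\eta_I(z)\le T-3$, then $\eta_I(z^-)\le3\exp(\eta_I(z)-T)$.*

**Proof.** If $|\log t-\log t'|\le\delta\le1$, then $|\sqrt{1-4\lambda t}-\sqrt{1-4\lambda t'}|\le\sqrt\delta$. Therefore

$$|\log g_\pm(t)-\log g_\pm(t')|\le2\sqrt\delta. \tag{11}$$

This proves (a), and it proves (b) for a regular lift.

A singular lift applies $g_-$ to all coordinates and then moves the pivot a further distance $-\log g_-(1-\lambda)$. This distance is zero if $\lambda\le1/2$. Otherwise $(2\lambda-1)^2\le\Delta<\delta\le1/4$, and the distance is $\log(\lambda/(1-\lambda))\le3(2\lambda-1)\le3\sqrt\delta$. This proves (b).

Part (c) follows from $g_+(t)=1/\lambda-g_-(t)\ge1-2t$. ∎

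Put $\tau_k=\exp(-3^k)$. We work at times $k\ge2$, where $5\sqrt{\tau_{k+1}}\le\tau_k$. A set is *tight* at time $k$ if its width is at most $\tau_k$. A *leader* is a tight set containing a largest coordinate. A *trailer* is a tight set containing a smallest coordinate.

Suppose that $z$ has a leader and a trailer that are disjoint. We define the *ordinary step* as follows.

* If $T\ge\max(W(z),1)+3$, lift all indices. We call this a *flip*. It interchanges the leader and the trailer, and it gives $W(z^-)\le1$.
* Otherwise, lift the leader. In this case $T<W(z)+4$.

By Lemma 5.2, $z^-$ again has a disjoint leader and trailer. In both cases,

$$W(z^-)+4\le2\,(W(z)+4). \tag{12}$$

### 5.3 A Comparison Sequence

We must prevent a limit of backward orbits from having $W(z^k)\to0$. For $0\le t\le1/2$, define

$$\Gamma_k(t)=\begin{cases}-\log g_-\big((1-\lambda_k)\exp(-t)\big)&\text{if }T_k<4,\\ -\log g_+\big((1-\lambda_k)\exp(t)\big)&\text{if }T_k\ge4,\end{cases}$$

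and let $\tilde\Gamma_k=\min(\Gamma_k,1/2)$. These functions are continuous, nonnegative and nondecreasing. So the monotone limit

$$\sigma_k=\lim_{K\to\infty}\tilde\Gamma_k\circ\dots\circ\tilde\Gamma_{K-1}(1/2)$$

exists, and $\sigma_k=\tilde\Gamma_k(\sigma_{k+1})$.

**Lemma 5.3** *If $W(z)\ge\sigma_{k+1}-\tau_{k+1}$ at time $k+1$, then an ordinary step gives $W(z^-)\ge\sigma_k-\tau_k$.*

**Proof.** If $T_k\ge4$ and the leader is lifted, then $W(z^-)\ge T_k-\log2>1/2$.

In the remaining cases, $W(z^-)$ is given by the formula for $\Gamma_k(t)$ at some $t\ge\max(W(z)-\tau_{k+1},0)$. That formula is increasing in $t$ wherever it is defined. By (11),

$$W(z^-)\ge\Gamma_k\big(\max(\sigma_{k+1}-2\tau_{k+1},0)\big)\ge\sigma_k-2\sqrt{2\tau_{k+1}}\ge\sigma_k-\tau_k.\qquad∎$$

**Lemma 5.4** *If $W(z^k)\to0$ for every orbit of dimension two, then $\sigma_k=1/2$ for infinitely many $k$.*

**Proof.** In dimension two, the widths satisfy $W_{k+1}=\Phi_k(W_k)$, where

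$$\Phi_k(t)=\left|\log\frac{\exp(-t)\,(1-\lambda_k\exp(-t))}{1-\lambda_k}\right|.$$

For $0\le t'\le1/2$ we have $\Phi_k(\Gamma_k(t'))=t'$ and

$$\Gamma_k(t')<t\le1/2\quad\Longrightarrow\quad\Phi_k(t)>t'. \tag{13}$$

Indeed, if $T_k<4$, both $\exp(-t)$ and $\exp(-\Gamma_k(t'))$ lie on the increasing branch of $y\mapsto y(1-\lambda_ky)$. If $T_k\ge4$, both lie on the decreasing branch, because $\exp(-1/2)>1/(2\lambda_k)$.

By (13), an orbit with $W_j\le1/2$ for all $j\ge k$ satisfies $W_j\le\tilde\Gamma_j(W_{j+1})$ for these $j$. Hence it has $W_k\le\sigma_k$. By hypothesis, every orbit therefore satisfies $W_k\le\sigma_k$ for large $k$.

Suppose that $\sigma_k<1/2$ for all $k\ge k'$. Then $\sigma_k=\Gamma_k(\sigma_{k+1})$ and $\Phi_k(\sigma_k)=\sigma_{k+1}$ for these $k$. Take an interval $[\sigma_k,a]$ with $k\ge k'$ and $a>\sigma_k$. Let $l\ge k$ be the least index for which some point of $(\sigma_k,a]$ has image at most $\sigma_{l+1}$ at time $l+1$.

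At time $l$, the image of $[\sigma_k,a]$ is an interval containing $\sigma_l$ and a point $t>\sigma_l$ with $\Phi_l(t)\le\sigma_{l+1}$. By (13), $t>1/2$ and $\Phi_l(1/2)>\sigma_{l+1}$. So this image contains $[1/2,t]$, and

$$\Phi_l([1/2,t])\supset[\sigma_{l+1},\Phi_l(1/2)].$$

The last interval has the same form as the one we started with. Repeating the argument gives nested nonempty compact sets of initial widths. A point of their intersection has $W_l\ge1/2$ infinitely often, which is a contradiction. ∎

### 5.4 The Impossibility Theorem

The following proposition is proved in Section 6.

**Proposition 5.5** *For each $\gamma\in(0,1]$ there are integers $D\ge2$ and $L$ with the following property. Suppose that*

$$\max_{j<k}T_j\ge\exp(4\gamma k)\quad\text{for all large }k. \tag{14}$$

*Then there are $k_0$ and $R$ such that, for every $K>k_0$, some finite orbit $z^{k_0},\dots,z^K$ of dimension $D$ satisfies*

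$$W(z^{k_0})\le R,\qquad\max_{k\le j\le k+L}W(z^j)\ge\sigma_k-\tau_k\quad(k_0\le k\le K-L). \tag{15}$$

**Theorem 5.6** *(a) For every $\rho>1$ there is an integer $n(\rho)$ with the following property. Suppose that a schedule gives*

$$c^Tx^k-c^*\le\exp(-\rho^k)\quad\text{for all large }k$$

*on at least one problem, from at least one starting point. Then its dual estimates fail to converge from some starting point of a problem (8) with at most $n(\rho)$ variables.*

*(b) Suppose instead that $(c^Tx^{k+q}-c^*)/(c^Tx^k-c^*)\to0$ for some $q\ge1$, on at least one problem and from at least one starting point. Then the same conclusion holds with at most nine variables.*

**Proof.** In case (a), inequality (3) implies (14) with $\gamma=\min(1,\frac15\log\rho)$. Take $D$ and $L$ from Proposition 5.5, and put $n(\rho)=4D+1$.

In case (b), inequality (3) gives a $k_0\ge2$ such that any $q$ consecutive indices from $k_0$ on include one with $T_k\ge5\cdot2^q$. Start from $z^K=(1,\exp(-1))$ and take ordinary steps back to time $k_0$. By (12), a flip occurs at least once in every $q$ steps, so $W\le5\cdot2^q$ throughout. Together with Lemma 5.3, this gives (15) with $D=2$ and $L=0$.

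In either case, normalize the finite orbits by $\chi[z^{k_0}]=1$. Their initial vectors then lie in a compact set of positive vectors. Letting $K\to\infty$ along a subsequence gives an infinite orbit that satisfies (15) for all $k\ge k_0$. Extend it back to time $0$.

Suppose that the dual estimates always converge on the problems (8) with at most $4D+1$ variables. In both cases $\limsup\lambda_k=1$. By Lemmas 5.1 and 5.4, $\sigma_k=1/2$ infinitely often. Hence our orbit has $\limsup W(z^k)\ge1/2$, which contradicts Lemma 5.1. ∎

## 6 Technical Lemmas

We now prove Proposition 5.5. The orbit is built backward by ordinary steps. When its width grows rapidly, we split the leader into pieces and use them to force a flip. This uses up the leader, so a fresh group of coordinates must replace it. The used group is compressed and stored until it counts as tight again.

Every lift in this section goes backward in time. The integer $k_0$ will be large in terms of $\gamma$, and all times are at least $k_0$.

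### 6.1 Forcing a Flip

**Lemma 6.1** *Let $L\ge1$ and $G\ge L(L+3)$. Suppose that at time $k$ we have $W\le G$ and a leader $I$ of cardinality $2^a$, where $a\ge L$. Put $t_i=T_{k-1-i}$, and suppose that $t_h\ge(3h+2)G$ for some $h<L$. Then lifts of subsets of $I$, with all pivots in $I$, lead to a time $k-i$, $0\le i\le h$, at which*

$$t_i\ge W+G. \tag{16}$$

*At that time, $I$ contains a leader whose cardinality is a power of two and is at least $2^{a-L}$.*

**Proof.** Let $\beta_i=\log\chi[z^{k-i}]$. At time $k-i$ we maintain disjoint tight sets $I_0,\dots,I_i$, of which $I_i$ is a leader. We start with $I_0=I$. The logarithms of the coordinates in $I_l$ will lie in $[\beta_l-1,\beta_l+L]$.

If (16) holds, we stop. Otherwise let $l\le i$ be the least index with

$$\beta_l+t_i\ge\beta_i+3, \tag{17}$$

and take $l=i$ if there is none. Split $I_l$ into two equal halves and lift one of them. If $l=i$, choose a half containing a largest coordinate. The lifted half becomes $I_{i+1}$, and the other half keeps the name $I_l$.

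If (17) holds, the lifted half has depth at most $t_i-2$, so the lift is regular. If it does not, the lifted half is already a leader. In both cases Lemma 5.2 shows that $I_{i+1}$ is a leader and that the other sets stay tight. Those sets are passive, so their coordinates at most double at each step. This gives the stated range for their logarithms.

We next bound $\beta_{i+1}-\beta_i$. If no index satisfies (17), it is at most $t_i<3$. Otherwise $\beta_{i+1}\le\beta_l+L+t_i$, and there are two cases.

* If $l\ge1$, the minimality of $l$ gives $\beta_{i+1}-\beta_i\le\beta_l-\beta_{l-1}+L+3$.
* If $l=0$, we use $W\le\beta_i-\beta_0+G$, which holds because lifts never decrease a coordinate. Since (16) fails, we get $\beta_{i+1}-\beta_i\le2G+L$.

By induction, $\beta_{i+1}-\beta_i\le2G+(i+1)(L+3)\le3G$. Hence $W\le(3i+1)G$ at time $k-i$, and we stop no later than $i=h$. Fewer than $L$ splittings have occurred by then. ∎

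### 6.2 Storing a Group of Coordinates

Call an index set $J$ *interior* if its coordinates lie strictly between $z_{\min}=\min_iz_i$ and $z_{\max}=\chi[z]$. If $t'\le t$ are its extreme coordinates, define

$$h_J=\log\frac{(t-z_{\min})(z_{\max}-t')}{(t'-z_{\min})(z_{\max}-t)}.$$

This is the diameter of $J$ in the Hilbert metric of the interval $(z_{\min},z_{\max})$. Part (b) below is the familiar cross-ratio property of quadratic maps [13].

**Lemma 6.2** *Let $J$ be interior.*

*(a) We have $W_J\le h_J$. If all coordinates of $J$ are at distance at least $1$ from both extremes, then $h_J\le3W_J$.*

*(b) Perform either a flip, or a lift in which $J$ and some smallest coordinate are passive. Then $J$ stays interior and $h_J$ does not increase.*

**Proof.** The derivative of $\log\frac{t-z_{\min}}{z_{\max}-t}$ with respect to $\log t$ is

$$\frac t{t-z_{\min}}+\frac t{z_{\max}-t}.$$

It is at least $1$, and under the distance condition it is at most $3$. This proves (a).

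In (b), one inverse branch acts on $J$ and maps the whole old interval into the new one. Up to affine changes of variable, this branch is the square root. For $0\le a<t'\le t<a'$, squaring multiplies the cross-ratio by

$$\frac{(t+a)(a'+t')}{(t'+a)(a'+t)}\ge1.$$

So the square root does not increase the cross-ratio. Enlarging the interval does not increase it either. ∎

### 6.3 Proof of Proposition 5.5

For $a\ge0$ and $F\ge1$, let $\Lambda(a,F)$ be the least integer $l>a$ with

$$2^{a+1}+Fl(3l+2)<\exp(\gamma l).$$

Put

$$L_1=\Lambda(0,1),\qquad L_2=\Lambda(L_1,1),\qquad L=\Lambda(L_2,2^{L_2+1}),\qquad\theta=2^{-L}.$$

Choose an integer $Q$ with $(1+\gamma)^{Q-1}\ge3/\gamma$. We use $D=2\cdot4^LQ$ indices, divided into $Q$ *teams* of equal size. The teams are arranged in a cyclic order.

A state is *admissible* if it has the following two properties.

* One team, the *active* team, contains a disjoint leader and trailer. Their cardinalities are powers of two and are at least $2^L$.
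* All other teams are interior.

Ordinary steps preserve admissibility.

At time $K$, give the two halves of the first team the values $1$ and $\exp(-1)$. Give all other coordinates the value $\exp(-1/2)$. This state is admissible.

At an admissible state at time $k>k_0$, put $G=W(z^k)$ and $t_i=T_{k-1-i}$. We take an ordinary step unless $k\ge k_0+L$ and

$$G\ge\exp(\gamma k),\qquad t_i\le2^{i+1}G,\qquad G+t_0+\dots+t_i\ge\exp(\gamma(i+1))\,G\quad(0\le i<L). \tag{18}$$

In that case we perform the *exchange* described next.

**(I) The exchange.**

By (18) and the definition of $\Lambda$, each of the ranges $[0,L_1)$ and $[L_1,L_2)$ contains an index with $t_i\ge(3i+2)G$. The range $[L_2,L)$ contains one with $t_i\ge(3i+2)G'$, where $G'=2^{L_2+1}G$.

Let $E$ be the team that follows the active one. Assume that $E$ is tight at time $k$; this is verified in (II). Split $E$ into halves $E'$ and $E''$, and let $U$ be the complement of $E$.

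*(Step 1)* Apply Lemma 6.1 to the leader. It stops at some $i<L_1$ with $t_i\ge W+G$. Now lift $U\cup E'$. This lift is regular, and afterwards $U\cup E'$ has depth at most $3\exp(-G)$ by Lemma 5.2(c). The coordinates of $E''$ are at most $2\exp(-G)\zeta$, so they lie at distance at least $G-1$ below $U$. An index $i_0$ of the old trailer now carries a largest coordinate.

*(Step 2)* Lift $E'$ repeatedly, up to and including the first step with $t_i\ge4$. That step has $i<L_2$. As long as $E'$ contains no largest coordinate, use $i_0$ as the pivot of any singular lift. This is possible because singular lifts keep their pivot largest. Once $E'$ contains a largest coordinate, it continues to do so.

By Lemma 5.2(b), throughout Step 2,

$$\eta_{E'},\ W_U\ \le\ 25\,(3\exp(-G))^\theta\ \le\ 1/4.$$

So the last lift is regular. It leaves $U$ at distance at least $4-1/4-\log2>1$ below the largest coordinate. The distance from $U$ down to $E''$ has not decreased.

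Both $E'$ and $E''$ stay tight during Steps 1 and 2. If $E'$ contains the pivot, its depth equals its width, and Lemma 5.2(b) applies. In all other cases Lemma 5.2(a) applies. We have thus reached an admissible state with active team $E$, leader $E'$ and trailer $E''$. All of $U$ is at distance at least $1$ from both extremes.

*(Step 3)* By (10) and (18), we now have $W\le G'$. Apply Lemma 6.1 to $E'$, with $G'$ in place of $G$. It stops at an index $i<L$, counted from the start of the exchange, with $t_i\ge W+G'$. The state is admissible by Lemma 6.2, and $W\ge1$. Take the ordinary step, which is a flip.

The exchange uses at most $L$ steps. It ends in an admissible state with $W\le1$.

**(II) The incoming team is tight.**

Suppose that consecutive exchanges start at times $k>k'$. By (12) and (18), $\exp(\gamma k')\le5\cdot2^{k-k'}$. For large $k_0$, this implies

$$k\ge(1+\gamma)k'. \tag{19}$$

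A team that has never been active has all its coordinates equal, so it is tight.

Consider a team that is neither incoming nor outgoing in an exchange, and suppose that its width at the start is at most a small number $\delta$. In each lift, all its members follow one branch and none is a pivot. By Lemma 5.2(a), its width at the end of Step 2 is at most $25\delta^\theta$. By Lemma 6.2(a), its Hilbert diameter is then at most $75\delta^\theta$. By Lemma 6.2(b), this bound persists until the next exchange starts, and it bounds the width at that time. The same conclusion holds for the outgoing team, with $\delta=3\exp(-G)$.

A team that leaves in an exchange starting at time $k$ returns $Q-1$ exchanges later, at some time $k''$. By (19), $k''\le\gamma k/3$, so $3^{k''}\le\exp(\gamma k/2)$. We iterate the bound $\delta\mapsto75\delta^\theta$ and use $G\ge\exp(\gamma k)$. The width of the team at time $k''$ is at most

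$$3\cdot75^2\exp\big(-\theta^Q\exp(\gamma k)\big)\ \le\ \exp\big(-\exp(\gamma k/2)\big)\ \le\ \tau_{k''},$$

provided $k_0$ is large. The same bound keeps all intermediate widths small. By induction on the number of exchanges, the construction is well defined down to time $k_0$.

**(III) The width at time $k_0$ is bounded.**

Write $W_k=W(z^k)$. Let $K'$ be the smallest time at which the state results from a flip, and let $K'=K$ if there is no flip. Then $W_{K'}\le1$. Every exchange ends with a flip, so all steps from $K'$ down to $k_0$ are ordinary lifts of the leader. We claim that $K'$ is bounded independently of $K$.

Suppose that $K'$ is large. By (14), there is a $j$ with $k_0\le j<K'$ and $T_j\ge\exp(4\gamma K')$. The step from time $j+1$ to time $j$ is not a flip, so

$$W_{j+1}+4>\exp(4\gamma K'). \tag{20}$$

We select a time of sustained growth, as in Pliss's lemma. Let $k$ be the least index in $[j+1,K']$ with

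$$W_k\le\exp(3\gamma K'-\gamma k).$$

Such an index exists, because $K'$ qualifies. By (12) and (20), $k\ge j+1+L$ when $K'$ is large. The minimality of $k$ gives

$$W_{k-i}>\exp(\gamma i)\,W_k\qquad(1\le i\le L). \tag{21}$$

It also gives $W_{k-1}>\exp(2\gamma K')$, so $W_k\ge\exp(\gamma k)$ by (12). Since none of these steps is a flip,

$$t_i<W_{k-i}+4\le2^i(W_k+4)\le2^{i+1}W_k\qquad(0\le i<L).$$

Finally, (10) and (21) give the third condition of (18). So an exchange starts at time $k$, which is a contradiction.

Hence $K'$ is bounded. By (12), $W_{k_0}\le5\cdot2^{K'}$ is bounded as well.

**(IV) The lower bound on the width.**

The inequality $W_k\ge\sigma_k-\tau_k$ holds at time $K$, and ordinary steps preserve it by Lemma 5.3. It also holds at the end of each exchange, because the last step of an exchange is an ordinary step from a state with $W\ge1$. If time $k$ lies inside an exchange, that exchange started at a time in $[k,k+L]$ at which $W\ge1$. This proves (15) and completes the proof. ∎

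## 7 Concluding Remarks

The centrality test of Tsuchiya and Monteiro can be removed without losing global convergence, convergence of the dual estimates to the analytic center, or R-superlinear convergence. If the dual estimates are to converge on all problems, however, R-order greater than one requires some information about the problem. By Theorem 4.2(b), a bound on the number of variables is enough. By Theorem 5.6(b), such a bound is not enough for multistep Q-superlinear convergence.

Two questions remain. The first is the best R-order of a schedule that gives primal and dual convergence on all problems with at most $n$ variables. It is at least $2^{1/(256n)}$, and it tends to one by Theorem 5.6(a), but our value of $n(\rho)$ is very large. The second is whether a schedule of R-order greater than one can make the primal iterates converge to an optimal solution on every problem. Theorem 5.6 concerns the dual estimates and does not exclude this.

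Our bounds are asymptotic, and the iteration from which they hold depends on the problem and the starting point. We make no claim about polynomial complexity or about behavior in finite precision.
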